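# A SHORT PROOF OF THE ARGYROS–HILOUT THEOREM ON THE RADIUS OF CONVERGENCE OF A NEWTON-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros and Hilout for the two-step Newton-type method (NTM) in Banach spaces, under their Hölder and center-Hölder conditions. A single estimate along a broken line controls both steps of the method and gives the uniqueness ball. The same estimate yields a smaller error bound and a larger radius. This radius is best possible when the two Hölder constants coincide.

## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet-differentiable. We consider a solution $x^*\in\mathcal D$ of

$$F(x)=0 \tag{1.1}$$

at which $F'(x^*)$ has a bounded inverse. Newton's method (NM) replaces $x$ by $x-F'(x)^{-1}F(x)$. Using each derivative twice gives the Newton-type method (NTM)

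$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n)\qquad(n\ge0). \tag{1.2}$$

The question is how far $x_0$ may lie from $x^*$. We assume that, for some $p\in(0,1]$ and $0<L_0\le L$,

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p\qquad(x,y\in\mathcal D), \tag{1.3}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|^p\qquad(x\in\mathcal D). \tag{1.4}$$

For (NM) with $p=1$, the radius $2/(3L)$ is due to Rheinboldt [8] and to Traub and Woźniakowski [10]. With both constants and general $p$, the known radius for (NM) is

$$r_p=\left(\frac{1+p}{(1+p)L_0+L}\right)^{1/p};$$

see [2] and its references.

Argyros and Hilout [2, Theorem 2.2] obtained a radius, an error estimate and a uniqueness ball for (NTM). They represent $x_{n+1}-x^*$ by a product of two operator-valued integrals, and estimate one integral inside the other. For uniqueness they invert a third integral. Theirs is the only proof of this theorem known to us.

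Later work treats (NTM) under Lipschitz-type conditions [6], and methods with a frozen derivative under generalized conditions [1]. Saxena and Jaiswal [9] study (NTM) under different, averaged Lipschitz conditions. They use a separate Taylor identity and integral estimate for each of the two steps, and another for uniqueness.

We prove the whole theorem of [2] from one observation. With $T(w)=w-F'(x_n)^{-1}F(w)$, the broken line $x_n\to x^*\to y_n$ is mapped by $T$ to a path $y_n\to x^*\to x_{n+1}$. At arc length $s$ along the broken line, $T$ stretches by at most a constant times $s^p$. Both errors are therefore bounded by integrating $s^p$.

The tools are classical. Freezing the derivative and majorizing the resulting map goes back to Kantorovich [5], and Măruşter [7] uses Picard iteration to estimate radii for such methods. Cătinaş [3] derives an attraction ball from a Hölder condition on the derivative of an iteration map. Proving uniqueness by treating a second zero as a fixed point is also standard; see [9, Theorem 4.1]. Our contribution is to reduce the three estimates to one, and to read the equation defining the radius in [2] as an explicit contraction factor.

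We write $U(x^*,R)$ for the open ball with center $x^*$ and radius $R$. The proof is in Section 2, and Section 3 gives two examples.

## 2. LOCAL CONVERGENCE ANALYSIS OF (NTM)

We begin with the constants of [2]. Put $c=L/L_0$ and, for $0\le t\le c$,

$$f_c(t)=t\left(\Big((1+p)\big(1-\tfrac tc\big)+t\Big)^{1+p}-\Big((1+p)\big(1-\tfrac tc\big)\Big)^{1+p}\right)-(1+p)^{2+p}\big(1-\tfrac tc\big)^{3+p}.$$

Since $f_c(0)<0<f_c(c)$, this continuous function has a least zero $t^c\in(0,c)$. Set

$$r^c=\left(\frac{t^c}{L}\right)^{1/p},\qquad r^*=\left(\frac{1+p}{L_0}\right)^{1/p},$$

so that $r^c<r^*$.

We also use the strictly increasing functions

$$q(t)=\frac{t}{(1+p)(1-t/c)}\quad(0\le t<c),\qquad g(s)=s\big((1+s)^{1+p}-1\big)\quad(s\ge0).$$

Dividing $f_c(t^c)=0$ by $\big((1+p)(1-t^c/c)\big)^{2+p}$ gives

$$g(q(t^c))=1-t^c/c<1. \tag{2.1}$$

The following lemma is the only integral estimate we need.

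**Lemma 2.1.** *Let $T:\mathcal D\to\mathcal X$ be continuously differentiable, with $T(x^*)=x^*$. Suppose that, for some $x\in\mathcal D$ and $k>0$,*

$$\|T'(w)\|\le(1+p)\,k\,\|w-x\|^p\qquad(w\in\mathcal D).$$

*Put $e=\|x-x^*\|$. Then, for every $z\in\mathcal D$,*

$$\|T(x)-x^*\|\le ke^{1+p},\qquad \|T(z)-x^*\|\le k\big((e+\|z-x^*\|)^{1+p}-e^{1+p}\big).$$

*Proof.* Let $\gamma$ traverse the broken line $x\to x^*\to z$ at unit speed, with $\gamma(0)=x$. It stays in $\mathcal D$ by convexity, and $\|\gamma(s)-x\|\le s$. Hence $\|(T\circ\gamma)'(s)\|\le(1+p)ks^p$ on each segment. Integrate over $[0,e]$ and over $[e,\,e+\|z-x^*\|]$, and use $T(\gamma(e))=x^*$. ∎

We also recall the Banach lemma [5]: if $A$ is a bounded linear operator on $\mathcal X$ and $\|I-A\|\le\delta<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-\delta)$.

**Theorem 2.2** (Argyros and Hilout [2]). *Let $F$ and $x^*$ be as in Section 1. Assume (1.3), (1.4) and $U(x^*,r^*)\subseteq\mathcal D$. For every $x_0\in U(x^*,r^c)$, the sequence $\{x_n\}$ of (NTM) is well defined, stays in $U(x^*,r^c)$ and converges to $x^*$. The errors $e_n=\|x_n-x^*\|$ satisfy*

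$$e_{n+1}\le a_{n+1}:=\frac{L}{(1-L_0e_n^p)^2}\left(\Big(1+\frac{Le_n^p}{(1+p)(1-L_0e_n^p)}\Big)^{1+p}-1\right)\frac{e_n^{1+p}}{1+p}. \tag{2.2}$$

*In addition, $x^*$ is the only solution of (1.1) in $U(x^*,r^*)$.*

*Proof.* Suppose that $e_n<r^c$. Put $d_n=1-L_0e_n^p\in(0,1]$ and $q_n=q(Le_n^p)$. By (2.1) and monotonicity,

$$g(q_n)\le 1-t^c/c<1<g(1), \tag{2.3}$$

so $q_n<1$.

By (1.4) and the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}F'(x^*)\|\le1/d_n$. The map $T(w)=w-F'(x_n)^{-1}F(w)$ fixes $x^*$, and

$$T'(w)=F'(x_n)^{-1}\big(F'(x_n)-F'(w)\big).$$

By (1.3), Lemma 2.1 applies with $x=x_n$ and $k=L/((1+p)d_n)$. Note that $ke_n^p=q_n$.

Since $y_n=T(x_n)$, the first inequality of the lemma gives $\|y_n-x^*\|\le q_ne_n\le e_n$. Thus $y_n\in\mathcal D$, and $x_{n+1}=T(y_n)$ is defined. The second inequality gives

$$e_{n+1}\le k\big((e_n+q_ne_n)^{1+p}-e_n^{1+p}\big)=g(q_n)\,e_n=d_na_{n+1}. \tag{2.4}$$

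This implies (2.2). By (2.3), it also implies $e_{n+1}\le(1-t^c/c)\,e_n$. Hence, by induction, all iterates are defined and lie in $U(x^*,r^c)$, and $e_n\to0$.

For uniqueness, take $T(w)=w-F'(x^*)^{-1}F(w)$. By (1.4), the lemma applies with $x=x^*$ and $k=L_0/(1+p)=(r^*)^{-p}$. Any zero $z$ of $F$ is fixed by $T$, so

$$\|z-x^*\|\le(r^*)^{-p}\|z-x^*\|^{1+p}.$$

Therefore $z=x^*$ or $\|z-x^*\|\ge r^*$. ∎

**Remark 2.3.** Lemma 2.1 replaces three parts of the argument in [2]: the Ostrowski-type representation (Lemma 2.1 there), the nested integral estimates ((2.11)–(2.18) there), and the inversion of an averaged derivative ((2.20)–(2.21) there). The proof above also covers two points that [2] leaves implicit. It checks that $y_n\in\mathcal D$, and it supplies a uniform contraction factor where [2] records only $e_{n+1}<e_n$.

Estimate (2.4) is better than (2.2) by the factor $d_n$, and this enlarges the radius. Let $\sigma\in(0,1)$ be the unique solution of $g(\sigma)=1$, and put

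$$\rho=\left(\frac{1+p}{(1+p)L_0+L/\sigma}\right)^{1/p}.$$

Then $L_0\rho^p<1$ and $q(L\rho^p)=\sigma$. The next result gives the order $1+2p$, found in [2, Proposition 2.4], on the larger ball.

**Proposition 2.4.** *Let $F$ satisfy the hypotheses of Theorem 2.2. Then $r^c<\rho<r_p$. For every $x_0\in U(x^*,\rho)$, (NTM) is well defined, stays in $U(x^*,\rho)$, converges to $x^*$, and satisfies (2.4) and*

$$\frac{e_{n+1}}{\rho}\le\left(\frac{e_n}{\rho}\right)^{1+2p}. \tag{2.5}$$

*Proof.* By (2.1), $q(t^c)<\sigma$, so $r^c<\rho$. Since $\sigma<1$, we have $\rho<r_p<r^*$.

The derivation of (2.4) used only $e_n<r^*$, $d_n>0$ and $q_n\le1$. All three hold when $e_n<\rho$. The function $g(s)/s^2$ increases, by convexity of $(1+s)^{1+p}$, and $q(t)/t$ also increases. Hence

$$g(q_n)\le(q_n/\sigma)^2\le(e_n/\rho)^{2p}.$$

Together with (2.4), this proves (2.5). The other assertions follow by induction. ∎

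## 3. APPLICATIONS

**Example 3.1.** We show that $\rho$ cannot be increased when $L_0=L$, for any $p\in(0,1]$. Scalar examples are the usual way to prove such optimality for (NM); compare [4], [10].

Let $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$, $x^*=0$ and

$$F(x)=\int_0^x\big(1-L\rho^p+L|s-\rho|^p\big)\,ds.$$

Then $F(0)=0$ and $F'(0)=1$. Since $\big||a|^p-|b|^p\big|\le|a-b|^p$, conditions (1.3) and (1.4) hold with $L_0=L$.

Start at $x_0=\rho$ and put $k=L/((1+p)(1-L\rho^p))$, so that $k\rho^p=\sigma$. For $w\le\rho$,

$$T(w)=w-\frac{F(w)}{F'(\rho)}=k\big((\rho-w)^{1+p}-\rho^{1+p}\big).$$

Thus $y_0=T(\rho)=-\sigma\rho$ and $x_1=T(-\sigma\rho)=g(\sigma)\rho=\rho$. The sequence $\{x_n\}$ is constant and does not converge to $x^*$. We make no claim of optimality when $L_0<L$.

**Example 3.2** ([2, Example 3.3]). For $p=1$ we have $g(s)-1=(s+1)(s^2+s-1)$. Therefore

$$\sigma=\frac{\sqrt5-1}{2},\qquad \rho=\frac{4}{4L_0+(1+\sqrt5)L}.$$

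This Lipschitz value may already occur in the literature on (NTM), and we claim no priority for it.

Let $\mathcal X=\mathcal Y=C[0,1]$ with the maximum norm, let $\mathcal D=U(0,1)$, and let

$$F(h)(x)=h(x)-5\int_0^1x\theta\,h(\theta)^3\,d\theta.$$

Here $x^*=0$, $F'(0)=I$ and $\|F'(h_1)-F'(h_2)\|\le7.5\,\|h_1^2-h_2^2\|$. We may therefore take $p=1$, $L=15$ and $L_0=7.5$, and then $r^*=4/15<1$. With the value of $r^c$ computed in [2], the three radii are

$$r^c\approx0.0452,\qquad \rho=\frac{3-\sqrt5}{15}\approx0.0509,\qquad r_1=\frac1{15}\approx0.0667.$$

## CONCLUSION

Under (1.3), (1.4) and $U(x^*,r^*)\subseteq\mathcal D$, the radius, error estimate and uniqueness ball of [2] all follow from the Banach lemma and one estimate along a broken line. The same argument gives convergence of order at least $1+2p$ on the larger ball $U(x^*,\rho)$, whose radius is best possible when $L_0=L$.
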